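# Sparse Solutions of Hidden Linear Systems: Complex Group Testing for Equations and the Price of One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A system $Ax=b$ with $n$ variables and nonnegative entries is hidden from a searcher. A test reveals only whether some nonnegative solution has its support in a chosen set of columns. Suppose that there are $d$ minimal supports, all of size at most a given $k$. For arbitrary set families, this search problem is known to require $d^{\Omega(k)}$ tests when $d$ is large. We show that $O(2^kkd\log n)$ tests suffice for systems of equations, deterministically and without knowledge of $d$. If the union of the minimal supports has size $u$, it can be found with $O(k(2^k+u)\log n)$ tests, however large $d$ is. The base 2 is optimal in both bounds. If larger minimal supports may exist and an upper bound $d$ on the total number is given, a randomized strategy finds those of size at most $k$ with $2^{O(k)}d^{O(1)}\log n$ tests. In contrast, a single hidden inequality restores the $d^{\Omega(k)}$ lower bound. All these bounds are unconditional, and they count tests rather than computation time.

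**Keywords:** sparse vector, linear system, group testing, hidden hypergraph, vertex enumeration, full kernel

## 1 Introduction

Consider a nonnegative $m\times n$ matrix $A$ and a nonnegative vector $b\neq 0$. If the columns describe candidate substances and $b$ is a measurement, then the minimal supports of nonnegative solutions to $Ax=b$ are the irredundant explanations of that measurement. Damaschke [7] studied their enumeration, for equations and for inequalities. For inequalities he regarded a linear program as a group test that tells whether a set of columns contains a minimal support. His strategy finds the minimal supports of size at most $k$ with

$$kd\log_2 n+\min(k^kd^{k+1},\,dk^d)$$

tests, where $d$ is the total number of minimal supports.

That strategy works for any set family, and for arbitrary families the exponent of $d$ must grow with $k$ [3]. It is suggested in [7] that polyhedral methods might replace group testing. We ask a different question. Suppose that we keep the tests and never see the matrix. *Does the mere promise that the answers come from a linear system reduce the number of tests?* For equations it does: the dependence on $d$ becomes nearly linear. As soon as one inequality is present, the exponent of $d$ grows with $k$ again.

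**Formal notation and results.** The set of columns is $[n]=\{1,\dots,n\}$, where $n\ge2$. The symbol $\subset$ denotes strict inclusion, and $\log$ has base 2. A *pool* $C\subseteq[n]$ is *positive* if it contains the support of a nonnegative solution, and *negative* otherwise. A *test* reveals which case holds. The minimal positive pools are the *complexes*; they are the minimal feasible sets of [7]. Strategies are adaptive. Unless stated otherwise, a *system of equations* has $A\ge0$ and $0\neq b\ge0$. Nothing is assumed about the number or the sparsity of its rows.

Define

$$\varphi(k,t)=\max\Big\{\prod_{i=1}^t(w_i+1)\;:\;w_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^t w_i\le k\Big\}.$$

This function is nondecreasing in $t$. We have $\varphi(k,t)\le 2^k$, with equality for $t\ge k$.

Section 2 establishes the properties of equations that we need. In Section 3 we assume that every complex has at most $k$ elements. We find all $d$ complexes with

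$$kd\log n+O\big(kd\,\varphi(k,d)\log(kd+1)\big)$$

tests, and also within the simpler bound $O(2^kkd\log n)$. The union of the complexes is the smallest full kernel in the sense of [7]. If it has $u$ elements, we find it with $O(k(2^k+u)\log n)$ tests. Section 4 admits larger complexes, at the cost of randomization and a known upper bound on $d$. For every fixed $\varepsilon>0$ the number of tests is then $2^{(1+\varepsilon)k}d^{1+1/\varepsilon}$, up to factors polynomial in $k$, $\log d$ and $\log n$.

Section 5 shows that the base 2 cannot be improved. More precisely, it determines the number of tests needed to find all complexes up to a factor polynomial in $k$ and $d$, for large $n$. In Section 6 we add one inequality and obtain, for odd $k\ge3$ and infinitely many $d$, a lower bound of $\frac13(2d/k)^{(k-1)/6}$ tests.

**Related literature.** Complex group testing is also known as learning a hidden hypergraph, or learning a monotone DNF from membership queries. Angluin and Chen [3] proved that general hypergraphs require $\Omega((2d/k)^{k/2})$ tests, and Abasi, Bshouty and Mazzawi [1] gave almost optimal general strategies. If all complexes have the same size, then $O(2^{4k}d\cdot\mathrm{poly}(k,\log n))$ randomized tests suffice. If the sizes differ by up to $\Delta$, the exponent of $d$ becomes $1+\Delta/2$ [3]. Hypergraphs of low degree are treated in [4]. These restrictions do not cover linear equations, where complexes of sizes 2 and $k$ can coexist and degrees can be large.

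Without the constraint $x\ge0$, our test is the port oracle of a matroid. Coullard and Hellerstein [6] showed that this oracle can simulate the independence oracle of a connected matroid in polynomial time. With the constraint, the relevant object is a polytope. Our enumeration uses the idea of gift wrapping [5]. Its stopping rule is related to the theorem of Joswig and Ziegler [9] that the dimension and the vertex-facet incidences suffice to recognize a complete description of a polytope. Here the dimension is unknown and no coordinates are available for a wrapping step, so both must be replaced by tests. The contrast in Section 6 has a computational counterpart in the NP-hardness of vertex enumeration for unbounded polyhedra [10].

## 2 Chains of Feasible Sets

Fix a system of equations. Zero columns belong to no complex and affect no test, so we disregard them in this section. Then $P=\{x\ge0:Ax=b\}$ is a polytope. Let $\mathcal L$ be the family of all unions of complexes, including $\emptyset$. The first lemma is folklore.

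**Lemma 1** *Map every face $F$ of $P$ to the union $s(F)$ of the supports of its points. This is an isomorphism from the face lattice onto $(\mathcal L,\subseteq)$, and it maps the vertices onto the complexes.*

**Proof.** The faces of $P$ are exactly the sets $P_C=\{x\in P:\mathrm{supp}(x)\subseteq C\}$, where $P_\emptyset=\emptyset$ since $b\ne0$. Hence $F=P_{s(F)}$, so $F\subseteq F'$ if and only if $s(F)\subseteq s(F')$. In particular, distinct vertices have incomparable supports. A pool $C$ is positive if and only if $P_C$ contains a vertex. Thus the complexes are the supports of the vertices. Finally, $s(F)$ is the union of the supports of the vertices of $F$, and every $X\in\mathcal L$ equals $s(P_X)$. $\diamond$

A *chain* is a sequence $\emptyset=X_0\subset X_1\subset\dots\subset X_t$ in $\mathcal L$, with $t\ge0$. Its *layers* are the disjoint nonempty sets $D_i=X_i\setminus X_{i-1}$. A *flag* is a chain to which no member of $\mathcal L$ can be added. By Lemma 1, two standard facts about polytopes apply [11, 14].

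(F1) For every flag and every $0<i<t$, exactly one $Y\in\mathcal L$ other than $X_i$ satisfies $X_{i-1}\subset Y\subset X_{i+1}$. Replacing $X_i$ with $Y$ gives a *neighboring* flag.

(F2) Any two flags are connected by a sequence of neighboring flags.

The following lemma is where linear algebra enters. Its proof is a back substitution that may pass through vectors with negative entries.

**Lemma 2** *For every chain with $t\ge1$, some complex $S\subseteq X_t$ contains none of the layers $D_1,\dots,D_{t-1}$ as a subset.*

**Proof.** For each $i\ge1$, choose a nonnegative solution $y^{(i)}$ whose support is exactly $X_i$, for instance the average of the vertices of $P_{X_i}$. Start with $y=y^{(t)}$. For $i=t-1,\dots,1$, replace $y$ with

$$y-\lambda_i y^{(i)},\qquad\text{where }\lambda_i=\min_{j\in D_i}\,y_j/y^{(i)}_j.$$

The number $\lambda_i$ may have either sign. After this step, $y$ is nonnegative on $D_i$ and has a zero there. Its entries in higher layers have not changed.

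The final vector $y$ is therefore nonnegative, supported in $X_t$, and positive on $D_t$, and it has a zero in every lower layer. Moreover, $Ay=\mu b$ for some real $\mu$. Since $A\ge0$ has no zero column, $Ay$ is nonnegative and nonzero, hence $\mu>0$. Thus $y/\mu$ is a solution, and any complex inside its support has the claimed property. $\diamond$

**Lemma 3** *A chain is a flag if and only if every complex contains one of its layers. If a complex $S$ contains no layer, then some set $X_i\cup S$ can be added to the chain.*

**Proof.** Suppose that $S$ contains no layer. If $S\not\subseteq X_t$, append $X_t\cup S$. Otherwise let $i$ be the smallest index with $S\subseteq X_{i+1}$. Then $X_i\subset X_i\cup S\subset X_{i+1}$.

Conversely, suppose that some $Y\in\mathcal L$ can be added immediately after $X_i$. Apply Lemma 2 to $X_0\subset\dots\subset X_i\subset Y$. This gives a complex $S\subseteq Y$ that contains none of $D_1,\dots,D_i$. It contains no later layer of the original chain either, since $Y$ does not. $\diamond$

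## 3 Searching a Hidden System of Equations

In this section the searcher is given a number $k\ge1$ such that all complexes have at most $k$ elements. To extract a complex from a positive pool we use the procedure of Triesch and Johann [8, 13], in the form of [7, Lemma 12].

**Lemma 4** *A complex inside a given positive pool can be found element by element, with at most $\lceil\log n\rceil+1$ tests per element.*

**Proof.** Keep a negative set $S$, initially empty, and a list whose union with $S$ is positive, initially the pool. By binary search, find the shortest suffix of the list whose union with $S$ is positive. Move its first element to $S$, and keep the rest of that suffix as the new list. Test $S$, and stop if it is positive. Removing any element from the final $S$ gives a subset of a negative pool, so $S$ is a complex. $\diamond$

A *selection* from disjoint nonempty sets $D_1,\dots,D_s$ is a set consisting of one element of each $D_i$. Call a set *admissible* if it has at most $k$ elements and contains no $D_i$.

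**Lemma 5** *Let $X=D_1\cup\dots\cup D_s$.*

*(a) For every nonempty family of admissible sets, some selection is disjoint from at least a fraction $1/\varphi(k,s)$ of them.*

*(b) There is a list of at most $\varphi(k,s)\,k\ln(|X|+1)+1$ selections such that every admissible set is disjoint from one of them.*

**Proof.** Let $W$ be admissible and put $w_i=|W\cap D_i|$. Then $|D_i|\ge w_i+1$. A uniformly random selection avoids $W$ with probability

$$\prod_{i=1}^s\Big(1-\frac{w_i}{|D_i|}\Big)\ \ge\ \prod_{i=1}^s\frac1{w_i+1}\ \ge\ \frac1{\varphi(k,s)}.$$

Averaging gives (a). For (b) it suffices to consider the admissible subsets of $X$, of which there are at most $(|X|+1)^k$. Apply (a) repeatedly to those not yet avoided. After $q$ steps at most $(|X|+1)^ke^{-q/\varphi(k,s)}$ remain. This is less than 1 once $q>\varphi(k,s)\,k\ln(|X|+1)$. $\diamond$

To *probe* a set $Z$ *against* $D_1,\dots,D_s$, we test $Z\setminus z$ for the selections $z$ in this list. At the first positive answer we extract a complex by Lemma 4. The probe succeeds if and only if some complex inside $Z$ contains no $D_i$, and in that case it returns such a complex.

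Now we can prove the main result.

**Theorem 6** *Suppose that a hidden system of equations has $d$ complexes, all of size at most $k$. A deterministic strategy that knows $k$ but not $d$ finds all of them with at most*

$$kd(\lceil\log n\rceil+1)+(d+1)\big(\varphi(k,d)\,k\ln(\min(kd,n)+1)+1\big)$$

*tests. For $d\ge1$ this is $O(2^kkd\log n)$.*

**Proof.** Let $\mathcal K$ be the family of complexes found so far, initially empty. A chain is *known* if each of its members is a union of sets from $\mathcal K$. A known chain $X_0\subset\dots\subset X_t$ with $t\ge1$ is *open* if every $S\in\mathcal K$ with $S\subseteq X_t$ contains one of $D_1,\dots,D_{t-1}$. Both properties can be checked without tests. Every round applies one of two rules.

(1) If an open chain exists, probe its last member $X_t$ against $D_1,\dots,D_{t-1}$.

(2) Otherwise take a longest known chain, and probe $[n]$ against all its layers. If this probe fails, stop and output $\mathcal K$.

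A complex returned by a probe is added to $\mathcal K$.

In rule (1) the probe succeeds by Lemma 2, and the complex is new because the chain was open. A complex returned in rule (2) is new as well, since otherwise Lemma 3 would give a longer known chain. Hence there are at most $d$ successful probes and one failed probe. A chain has at most $d$ layers, and together they have at most $\min(kd,n)$ elements. The bound on the number of tests follows from Lemmas 4 and 5.

It remains to show that no complex is missing at the end. The last probe failed, so its chain is a flag by Lemma 3. Thus a known flag exists, and no chain is open. We claim that all neighbors of a known flag are known.

Let $X_0\subset\dots\subset X_t$ be a known flag, and let $0<i<t$. The chain $X_0\subset\dots\subset X_{i+1}$ is not open. Hence some $S\in\mathcal K$ with $S\subseteq X_{i+1}$ contains none of $D_1,\dots,D_i$. By Lemma 3, $S$ contains some layer of the flag, and this can only be $D_{i+1}$. The set $Y=X_{i-1}\cup S$ therefore contains $D_{i+1}$ but not $D_i$. It follows that

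$$X_{i-1}\subset Y\subset X_{i+1}\qquad\text{and}\qquad Y\ne X_i.$$

By (F1), replacing $X_i$ with $Y$ gives the unique neighbor at position $i$. Since $Y$ is a union of sets from $\mathcal K$, this proves the claim.

By (F2), all flags are known. Every complex is the member $X_1$ of some flag, so it is a union of sets from $\mathcal K$. By minimality it belongs to $\mathcal K$. $\diamond$

The numbers of known chains, of selections, and of admissible subsets of $X$ are bounded by functions of $d$ and $k$. Hence the computation between the tests is fixed-parameter tractable in the combined parameter $d,k$, as in [7]. We do not claim that it is polynomial in $d$.

Sometimes one only wants to know which columns occur in some complex. There can be far fewer such columns than complexes. For this task a single flag is enough, and the exponential cost is paid only once.

**Theorem 7** *Suppose that all complexes of a hidden system of equations have size at most $k$, and that their union has $u$ elements. A deterministic strategy that knows only $k$ finds this union with $O(k(2^k+u)\log n)$ tests. With $(4^kk^{O(\log k)}+k u)\cdot O(\log n)$ tests, it can be found in total time $4^kk^{O(\log k)}n^{O(1)}$.*

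**Proof.** We maintain one chain, initially consisting of $X_0=\emptyset$. A *step* tests $[n]\setminus z$ for some selection $z$ from the current layers. If the answer is positive, we extract a complex. It contains no layer, so we can lengthen the chain by Lemma 3. This either splits a layer or appends a new one, and it happens at most $u$ times. Thus all positive steps together cost $O(ku\log n)$ tests. Once every complex contains a layer, the chain is a flag, and its last member is the desired union.

For the first bound, call a set a *candidate* if it is admissible for the current layers and is not contained in the pool of an earlier negative step. Initially there are at most $(n+1)^k$ candidates, and lengthening the chain creates no new ones. As long as candidates exist, choose $z$ by applying Lemma 5(a) to them. Each negative step removes at least a fraction $2^{-k}$ of the candidates, so there are at most $2^kk\ln(n+1)+1$ negative steps. No complex lies in a negative pool. Hence, when no candidate is left, every complex contains a layer.

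For the second bound, take a family of red-blue colorings of $[n]$ in which every coloring of every set of at most $2k$ columns occurs. Naor, Schulman and Srinivasan [12] construct such a family of size $4^kk^{O(\log k)}\cdot O(\log n)$ within the claimed time. We process the colorings one after another. For each coloring we perform steps until one is negative, always selecting a red element from every layer that has one.

Assume that some complex $S$ contains no layer at the end. From every final layer that meets $S$, choose an element outside $S$. Some coloring in the family makes these at most $k$ elements red and all of $S$ blue. Consider the negative step for that coloring. Every layer that met $S$ at that time contains a final layer meeting $S$, and thus a red element. Hence the selection avoided $S$, and the pool was positive. This is a contradiction. $\diamond$

## 4 Small Complexes in the Presence of Large Ones

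The problem in [7] allows complexes with more than $k$ elements, which need not be reported. They obstruct our strategy, because the complex promised by Lemma 2 may be large. We remove them by sampling columns. This works because deleting columns leaves a system of equations.

**Theorem 8** *Fix $\varepsilon>0$. Suppose that we are given $k$ and an upper bound $d\ge2$ on the number of complexes, of any size, of a hidden system of equations. A randomized strategy with*

$$O\big(2^{(1+\varepsilon)k}\,d^{1+1/\varepsilon}\,(k+\log d)\log d\,\log n\big)$$

*tests outputs only complexes of size at most $k$, and with probability at least $2/3$ it outputs all of them.*

**Proof.** Put $p=2^{-\varepsilon}$, $h=\lceil\varepsilon^{-1}\log(2d)\rceil$ and $K=k+h$. In one *trial*, we put every column into a set $V$ independently with probability $p$. The complexes of the system restricted to $V$ are the original complexes contained in $V$. We run the strategy of Theorem 6 on $V$ with size bound $K$. We abort the trial if a probe in rule (1) fails, or if an extraction is unfinished after $K$ elements.

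Even if $V$ contains a complex larger than $K$, every completed extraction yields a true complex that is new in this trial. So a trial has at most $d+1$ probes and uses $O(2^KKd\log n)$ tests.

Fix a complex $S$ with $|S|\le k$. It lies in $V$ with probability at least $p^k$. Every complex with more than $K$ elements has more than $h$ elements outside $S$. Conditioned on $S\subseteq V$, it therefore lies in $V$ with probability at most $p^h\le1/(2d)$. Hence, with probability at least $p^k/2$, the set $V$ contains $S$ and no complex larger than $K$. In this event the trial finds $S$.

We run $\lceil2^{\varepsilon k+1}\ln(3d)\rceil$ trials and report all complexes of size at most $k$ that were found. Each such complex is missed with probability at most $1/(3d)$. The bound follows from $2^K=O(2^kd^{1/\varepsilon})$ and $K=O(k+\log d)$. $\diamond$

## 5 Lower Bounds for Equations

All our lower bounds concern the worst-case number of tests. They hold even for randomized strategies that are correct with probability at least $2/3$ on every instance. We use a standard adversary argument, cf. [2].

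**Lemma 9** *Let $\Sigma_0,\Sigma_1,\dots,\Sigma_M$ be systems such that the correct output for $\Sigma_0$ is wrong for all the others. Suppose that every positive pool of $\Sigma_0$ is positive in all the systems, and that every negative pool of $\Sigma_0$ is positive in at most $c$ of them. Then at least $M/(3c)$ tests are needed.*

**Proof.** Fix the random choices of a strategy that uses at most $q$ tests. Its run on $\Sigma_i$ equals its run on $\Sigma_0$ for all but at most $cq$ indices $i$. Hence, for uniformly random $i\ge1$, the randomized strategy gives the output belonging to $\Sigma_0$ with probability at least $2/3-cq/M$. This probability must be at most $1/3$. $\diamond$

It is convenient to describe systems by linear subspaces $L\subseteq\mathbb R^n$. Write down homogeneous equations for $L$, together with $\sum_jx_j=1$. Adding a large multiple of this last equation to all the others makes all entries nonnegative. In the resulting system, a pool is positive if and only if it contains the support of a nonzero nonnegative vector of $L$.

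Disjoint pairs with a hidden selection form a classical hard instance due to Angluin [2], and larger disjoint sets are used in [1]. We show that families of this kind arise from equations.

**Theorem 10** *Let $k\ge2$, and consider hidden systems of equations whose complexes have size at most $k$.*

*(a) If $d\ge4$ and $n\ge2k$, then finding all of at most $d$ complexes requires at least $\varphi(k,d-2)/6$ tests. For $d\ge k+2$ this is $2^k/6$.*

*(b) If $n\ge kd$, then the same task requires at least $kd\log(n/(ekd))-1$ tests.*

*(c) If $n\ge u\ge2k-1$, then finding the union of the complexes, given that it has at most $u$ elements, requires at least $\max(2^k/6,\ u\log(n/u)-1)$ tests.*

**Proof.** We write $\mathbf 1_D$ for the indicator vector of $D$.

(a) Take numbers $w_i$ attaining $\varphi(k,d-2)$, and discard the zeros. We may assume that $t\ge2$ numbers remain, since the pair $(k-1,1)$ gives the product $2k\ge k+1$. Choose disjoint sets $D_1,\dots,D_t$ with $|D_i|=w_i+1$. Then $2\le|D_i|\le k$, and their union $X$ has at most $2k$ elements. Let $\Sigma_0$ be given by the span of the vectors $\mathbf 1_{D_i}$. Its complexes are the $D_i$.

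Order each $D_i$ cyclically. For a selection $z$, let $z'$ consist of the successors of its elements. Let $v$ be the vector that equals 0 on $z$, 2 on $z'$, 1 on the rest of $X$, and 0 outside $X$. Let $\Sigma_z$ be given by the span of $v$ and the $\mathbf 1_{D_i}$.

Consider a vector $x=\beta v+\sum_i\alpha_i\mathbf 1_{D_i}$. If $\beta\ge0$, then $x\ge0$ if and only if all $\alpha_i\ge0$. If $\beta<0$, write

$$x=|\beta|\,(2\cdot\mathbf 1_X-v)+\sum_i(\alpha_i+2\beta)\mathbf 1_{D_i}.$$

Then $x\ge0$ if and only if all $\alpha_i+2\beta\ge0$. So the complexes of $\Sigma_z$ are the $D_i$ and the two sets $X\setminus z$ and $X\setminus z'$. These are $t+2\le d$ sets of size at most $k$.

A negative pool of $\Sigma_0$ misses an element of every $D_i$. Hence it contains $X\setminus z$ for at most one selection $z$, and this set is a complex in at most two of our systems. Apply Lemma 9 with $M=\varphi(k,d-2)$ and $c=2$.

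(b) Any $d$ disjoint sets of size $k$ are the complexes of the system given by the span of their indicator vectors. The number of such families is

$$M=\frac{n!}{(n-kd)!\,(k!)^d\,d!}\ \ge\ \Big(\frac{n}{ekd}\Big)^{kd}.$$

For fixed random choices, a strategy with $q$ tests has at most $2^q$ possible outputs. Hence $2^q\ge2M/3$.

(c) The second bound follows as in (b), using $u$ complexes of size 1. For the first bound, take $k-1$ disjoint pairs $D_i$ and one further column $j$. Let $\Sigma_0$ be given by the span of the $\mathbf 1_{D_i}$. For each selection $z$, obtain $\Sigma_z$ by adding the generator $\mathbf 1_{z\cup\{j\}}$. Every generator is positive in some coordinate where all the others vanish. Hence the complexes of $\Sigma_z$ are the $D_i$ and $z\cup\{j\}$. Apply Lemma 9 with $M=2^{k-1}$ and $c=1$. $\diamond$

Note that $\varphi(k,d)\le(k+1)^2\varphi(k,d-2)$. Thus, for $k\ge2$, $d\ge4$ and $n\ge(ekd)^2$, the first term in Theorem 6 is necessary up to a constant factor, and the second up to a factor polynomial in $k$ and $d$. For $2k-1\le u\le n/2$, the first bound of Theorem 7 is optimal up to a factor $O(k\log n)$.

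## 6 The Effect of One Inequality

One might expect the number of tests to increase gradually with the number of inequalities. In fact one inequality already makes the exponent of $d$ linear in $k$, even if all equations are disclosed to the searcher.

**Theorem 11** *Let $g\ge1$ and $N\ge2$, and put $k=2g+1$, $n=2gN+1$ and $d=gN^3$. There are systems with $n$ variables and nonnegative entries, consisting of fixed equations and one hidden inequality, with at most $d$ complexes, all of size at most $k$, such that finding the complexes, or only their union, requires at least*

$$\frac{N^g}{3}\ \ge\ \frac13\max\Big\{\Big(\frac{2d}{k}\Big)^{(k-1)/6},\ \Big(\frac nk\Big)^{(k-1)/2}\Big\}$$

*tests.*

**Proof.** The variables are $x_0$ and $x_{hi},y_{hi}$ for $h\in[g]$ and $i\in[N]$. The variables with first index $h$ form *block* $h$. We require that all variables sum to 1, and for every $h$ that

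$$\sum_{i=1}^N x_{hi}\binom{1}{2i}-\sum_{j=1}^N y_{hj}\binom{1}{2j-1}=x_0\binom01. \tag{$*$}$$

Here the parentheses denote column vectors in $\mathbb R^2$. Let $P$ be the polytope of nonnegative solutions. A point of $P$ is a vertex if and only if the solutions of the equations $(*)$ that vanish outside its support form a one-dimensional space.

A vertex with $x_0=0$ is therefore supported in one block. No two vectors on the left side of $(*)$ are parallel, so the support consists of exactly three variables. It includes both an $x$-variable and a $y$-variable. There are at most $g\cdot2N\binom N2\le d-1$ such triples, where $\binom N2$ is the binomial coefficient.

At a vertex with $x_0>0$, the vectors used in each block are linearly independent. Hence block $h$ uses exactly one $x_{hi}$ and one $y_{hj}$, with $i\ge j$ and

$$x_{hi}=y_{hj}=\frac{x_0}{2(i-j)+1}\le x_0 .$$

Conversely, every choice of such pairs gives a vertex.

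For $\sigma\in[N]^g$, let $\Sigma_\sigma$ consist of the above equations and the inequality

$$\sum_{h=1}^g\big(x_{h,\sigma(h)}+y_{h,\sigma(h)}\big)\ \ge\ 2g\,x_0 .$$

In $\Sigma_0$ we use the inequality $x_0\le0$ instead. As in Section 5, all entries can be made nonnegative by adding multiples of the normalizing equation.

A face of $P$ meets a halfspace if and only if one of its vertices does. Hence the complexes are the supports of those vertices of $P$ that satisfy the inequality. In every system, this includes all vertices with $x_0=0$. In $\Sigma_0$ there are no others. In $\Sigma_\sigma$ there is exactly one more, with $i=j=\sigma(h)$ in every block $h$. Its support $S_\sigma$ has $k$ elements and contains $x_0$. So the union of the complexes already distinguishes $\Sigma_0$ from every $\Sigma_\sigma$.

Suppose that a pool contains $S_\sigma$ and $S_\tau$ with $\sigma\ne\tau$. Then it contains $x_{hi}$, $x_{hj}$ and $y_{hj}$ for some $h$ and some $i<j$. Since $2i<2j-1<2j$, these three variables support a solution with $x_0=0$. Hence the pool is positive in $\Sigma_0$. Lemma 9 now applies with $M=N^g$ and $c=1$. Finally, $N^3\ge2d/k$ and $N\ge n/k$. $\diamond$

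**Corollary 12** *The same lower bound holds for systems of equations alone, if $A$ may have negative entries.*

**Proof.** Write the hidden inequality in its homogeneous form $a^Tx\ge0$. Choose $\eta>0$ so small that, on the finitely many vertices of $P$, we have $a^Tx+\eta>0$ exactly when $a^Tx\ge0$. Keep the equations $(*)$, and replace the normalization and the inequality with the single equation $(a+\eta\mathbf 1)^Tx=1$.

Every nonnegative solution of $(*)$ is a nonnegative combination of vertices of $P$. So a pool is positive if and only if it contains the support of a vertex with $a^Tx+\eta>0$. Hence all test answers remain the same. $\diamond$

## 7 Conclusions

For nonnegative systems of equations with complexes of size at most $k$, the number of tests is nearly linear in $d$, and its exponential dependence on $k$ has base exactly 2. One inequality, or negative entries in the matrix, force the exponent of $d$ to grow with $k$.

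Three questions remain open. Theorem 6 multiplies $2^k$ by $d$, whereas our lower bounds only add the two costs, and Theorem 7 suggests that an additive upper bound may be possible. It would also be useful to dispense with the known bound on $d$ in Theorem 8. Finally, we do not know whether the complexes can be listed in *time* $f(k)\cdot(nd)^{O(1)}$, even when the matrix is given. In our strategy, the main obstacle is the search for an open chain.
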